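# Forecasting the Sample Complexity of Rank-Adaptive Matrix Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample complexity of rank-adaptive matrix estimation depends on the singular values of the unknown matrix. We ask how many samples it takes to learn this sample complexity, and we answer for multivariate regression with isotropic Gaussian covariates and for linear system identification. Consider $d\times d$ matrices of effective rank $k$ at sample size $n$, and a pilot of $m\gg d$ samples. We show that the optimal error at size $n$ can be forecast consistently if and only if $n=o(m\log^2k)$. For the ridge form of the effective rank, the minimax relative error is $1/(1+\cosh(\alpha\log k))$ with $\alpha=\frac4\pi\arctan\sqrt{m/n}$, up to factors $1+o(1)$ in front and in $\alpha$. In regression, we also find the forecasting horizon for every aspect ratio and for pilots smaller than the dimension. An explicit contour integral attains these limits.

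## 1 INTRODUCTION

A learner observes pairs $(x_i,y_i)$, where $y_i$ is $Ax_i$ plus noise, and wants to recover $A\in\mathbb R^{d_y\times d_x}$ in Frobenius norm. Zheng, Jedra and Proutière (2025) quantified what rank-adaptive algorithms can achieve on a given instance, both for independent covariates and for the states of a linear system. With isotropic covariates, unit noise and fixed confidence, their lower and upper bounds on the squared error after $n$ samples are governed by
$$
\gamma_A(n)=\min_{j\ge0}\Big(\frac{j\bar d}{n}+\sum_{i>j}s_i^2(A)\Big),\qquad \bar d=\max(d_x,d_y).\tag{1}
$$
The minimizer $k^\star$ is the optimal effective rank, and $N(A,\varepsilon)=\min\{n:\gamma_A(n)\le\varepsilon^2\}$ plays the role of the sample complexity.

The learner cannot evaluate these quantities. For square matrices, they depend on singular values of order $\sqrt{d/n}$, which emerge from the noise only when about $n$ samples are available. Must one collect $n$ samples to find out whether $n$ samples suffice? If a smaller pilot will do, how far ahead can it see, and how accurately? We summarize our answers for square matrices and a pilot of size $m$ with $d\ll m\ll n$. Here $k$ is of order $n\gamma_A(n)/d$, and it is large but at most $d$ divided by logarithmic factors.

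*1. The forecasting horizon.* The minimax relative error for forecasting $\gamma_A(n)$ is of order
$$
\min\Big(1,\ \frac{\sqrt{n/m}}{\log k}\Big).
$$
Deciding whether a budget of $n$ samples is sufficient takes a pilot of order $n/\log^2k$. The gain depends on the effective rank and not on the dimension.

*2. The exact risk.* For the ridge form of the effective rank, the minimax relative error is
$$
\frac{1+o(1)}{1+\cosh\big((1+o(1))\,\alpha\log k\big)},\qquad \alpha=\frac4\pi\arctan\sqrt{\frac mn}.
$$
At $n=3m$, this is $k^{-2/3+o(1)}$. At $n=cm\log^2k$, it converges to $1/(1+\cosh(4/(\pi\sqrt c)))$.

*3. One algorithm for both applications.* A single spectral procedure attains these limits in regression and in system identification. In regression, it needs no bound on $\|A\|_2$, gains a further factor $\sqrt{\bar d/\underline d}$ for rectangular matrices, and remains rate-optimal when $m<d_x$, where least squares cannot identify $A$.

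**Notation.** We write $\underline d=\min(d_x,d_y)$, and $s_i(\cdot)$ for singular values in decreasing order. The operator and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$, and $\|\mu\|$ is the total mass of $|\mu|$. The constants $c,C$ and those in $\lesssim,\asymp$ are universal, while $c_\eta,C_\eta$ depend only on a tolerance $\eta$. Throughout, $\eta$ is below a small universal constant.

## 2 PRELIMINARIES

**Model.** The pilot consists of $m$ pairs with $y_i=Ax_i+e_i$, where the $e_i$ are i.i.d. $\mathcal N(0,I)$. Any known noise level reduces to this case by rescaling. The matrix $X$ has rows $x_i^\top$.

*1. Multivariate regression.* The $x_i$ are i.i.d. $\mathcal N(0,I)$ and independent of the noise.

*2. Linear system identification.* Here $d_x=d_y=d$, $x_1=0$ and $x_{i+1}=y_i$. We only consider matrices whose Gramian $\Gamma_\infty(A)=\sum_{j\ge0}A^j(A^j)^\top$ has operator norm at most a given $M\ge2$.

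In both settings, (1) is the function in Section 4.2 of Zheng et al., with the known confidence term dropped and $j=0$ allowed. Their Gramian factor equals one under their assumption $\operatorname{rank}A\le d/2$, because $\Gamma_\infty(A)-I$ then has rank at most $d/2$.

**Objective.** Fix a target size $n$, put $\lambda=\bar d/n$, and define
$$
K_A(\lambda)=\sum_i\min\Big(\frac{s_i^2(A)}\lambda,1\Big),\qquad D_A(\lambda)=\sum_i\frac{s_i^2(A)}{s_i^2(A)+\lambda}.
$$
We usually omit the argument $\lambda$. We have $\gamma_A(n)=\lambda K_A$ and $D_A\le K_A\le2D_A$, and we call $D_A$ the ridge effective rank. Let $\mathcal A_k=\{A:D_A\le k\}$. For $T\in\{K,D\}$, the minimax relative error is
$$
\mathcal R(T)=\frac1k\inf_{\hat T}\sup_{A\in\mathcal A_k}\big(\mathbb E_A(\hat T-T_A)^2\big)^{1/2},
$$
where $\hat T$ ranges over possibly randomized functions of the pilot.

The *budget problem* is to test $N(A,\varepsilon)\le n$ against $N(A,2\varepsilon)>n$. With $k=\varepsilon^2/\lambda$, these hypotheses read $K_A\le k$ and $K_A>4k$.

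The pilot size enters our results through
$$
\theta=\sqrt{\frac{d_xd_y}{m(m+d_x)}},\qquad L=\frac\theta\lambda,\qquad \alpha=\frac4\pi\arctan\frac1{\sqrt L}.
$$
For square matrices and $m\gg d$, we have $L\approx n/m$.

**Definition 2.1.** *The parameters are $\kappa$-admissible if $L\ge2$, $k\ge\kappa$ and $\kappa k\log^2k\le\min(d_x,d_y,m)$. In system identification, we also require $m\ge\kappa Md\log^2m$.*

## 3 RELATED WORK

Oracle inequalities such as those of Bunea et al. (2011) and Zheng et al. (2025) describe the error in terms of the unknown spectrum. We know of no earlier study of the cost of evaluating (1) in advance.

**Fundamental limits.** The closest work is that of Thépaut and Verzelen (2021), who observe a matrix in additive Gaussian noise. In our units, they estimate its singular values in $\ell_1$ at the minimax rate $\underline d\sqrt\theta/\log\underline d$. Their polynomial estimators assume a signal of operator norm $O(\sqrt\theta)$. This rate bounds the error on $K_A$ by order $\underline d\sqrt L/\log\underline d$, which exceeds $k$ throughout our regime. We replace $\underline d$ by $k$, remove the norm assumption in regression, and obtain the exponent and leading constant for $D_A$.

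Logarithmic horizons are known for predicting unseen species (Good and Toulmin, 1956; Orlitsky et al., 2016), where Polyanskiy and Wu (2019) obtain exact exponents by complex analysis. Lu (2026) finds an exponent given by a harmonic measure for linear functionals in high-dimensional regression.

Our lower bounds combine three known ideas: priors with nearly matching moments (Lepski et al., 1999; Cai and Low, 2011), the second moment of a spiked likelihood ratio (Montanari et al., 2015), and the constrained risk inequality of Brown and Low (1996). The sharp constants come from evaluating that likelihood ratio at complex spike strengths.

**Algorithms and their guarantees.** Kong and Valiant (2017, 2018) estimate covariance spectra and the best linear prediction error from too few samples to learn the model. The preprint *How Much Is Left to Learn?* (2027) also studies the prediction of model accuracy from a pilot.

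Our first step is a finite-sample form of the equation of Dozier and Silverstein (2007), proved by Gaussian integration by parts as in Pastur and Shcherbina (2011). Inverting such equations is standard in spectrum estimation (El Karoui, 2008; Mestre, 2008; Arizmendi et al., 2020). Our second step is a Carleman formula (Aizenberg, 1993). For trajectories, we use the decorrelating weights of Deshpande et al. (2018) with a decreasing regularizer.

## 4 LOWER BOUNDS ON THE FORECASTING ERROR

Proofs for this section are in Appendix A. The hard instances have the form $\sum_{i\le r}a_iu_iv_i^\top$. In regression, $(u_i)$ and $(v_i)$ are independent uniformly distributed orthonormal frames. In system identification, all $2r$ vectors form a single such frame, so that $A^2=0$. In both cases, the singular values are the $|a_i|$.

We first show that the mean of any statistic depends analytically on one of the $a_i$.

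**Lemma 4.1.** *Suppose that the parameters are $C_\eta$-admissible and $r\le\eta\underline d/10$. Fix $A_0=\sum_{i<r}a_iu_iv_i^\top$, and draw $(u,v)=(u_r,v_r)$ from its conditional law given the other vectors. For every statistic $S\in[0,1]$, there is a function $\Psi$, analytic near the disc $|s|^2\le(1-\eta)\theta$, such that $|\Psi|\le C_\eta\operatorname{Var}_{A_0}(S)^{1/2}$ on the disc and, for real $s$ in the disc,*
$$
\big|\mathbb E_{u,v}\mathbb E_{A_0+suv^\top}S-\mathbb E_{A_0}S-\Psi(s)\big|\le2e^{-c_\eta m}.
$$

The substitution $s=\sqrt{(1-\eta)\theta}\tanh t$ turns this disc into the strip $|\operatorname{Im}t|\le\pi/4$. A perturbation of the spectrum that oscillates in $t$ at frequency $\tau$ is therefore damped by $e^{-\pi\tau/4}$. With about $k$ singular values, it becomes undetectable at $\tau=\frac4\pi\log k$.

**Theorem 4.2.** *The following hold in both settings.*

*(i) For $C_\eta$-admissible parameters,*
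$$
\mathcal R(D)\ge\frac{1-\eta}{1+\cosh((1+\eta)\alpha\log k)}.
$$

*(ii) For $C$-admissible parameters, $\mathcal R(K)\gtrsim\min(1,\sqrt L/\log k)$.*

*(iii) For $C$-admissible parameters with $L\ge C\log^2k$, the two worst-case error probabilities of any test for the budget problem sum to at least $0.9$.*

## 5 SPECTRAL EXTRAPOLATION IN THE MATRIX DENOISING MODEL

Our algorithm rests on a procedure for a matrix $Y\in\mathbb R^{p\times q}$ satisfying
$$
\|Y-B-\sqrt\nu Z\|_{\rm F}\le\sqrt\nu,\tag{2}
$$
where $B$ is arbitrary, $\nu$ is known and $Z$ has i.i.d. standard Gaussian entries. Transposing if necessary, we take $q\le p$. Set
$$
\beta=\sqrt{q/p},\qquad\theta_0=\nu\sqrt{pq},\qquad \xi_i=\frac{s_i^2(B)}{(1+\eta)\theta_0},\qquad F(w)=\sum_i\frac{\xi_i}{\xi_i-w}.
$$
Proofs for this section are in Appendix B.

**Deconvolution.** We first estimate $F$ on the arcs $\mathcal C=\{e^{i\phi}:\eta\le|\phi|\le\pi-\eta\}$. For $|u|>1$ with $\operatorname{Im}u>0$, compute
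$$
z=u+\frac1u+\beta+\frac1\beta,\qquad g=\frac1q\operatorname{tr}\Big(\frac{Y^\top Y}{\theta_0}-z\Big)^{-1},
$$
$$
a=1+\beta g,\qquad\omega=za+\beta-\frac1\beta,\qquad W(u)=a\omega,\qquad f(u)=1+\omega g.
$$
Let $\mathcal U$ be the closed $\eta/4$-neighborhood of the upper arc of $(1+\eta)\mathcal C$. The procedure *succeeds* if $|W(u)-u|<\eta/4$ on $\mathcal U$.

On success, for each $w$ in the upper arc of $\mathcal C$, Rouché's theorem gives a unique $u$ within $\eta/4$ of $(1+\eta)w$ such that $W(u)=(1+\eta)w$. We set $\hat F(w)=qf(u)$ and $\hat F(\bar w)=\overline{\hat F(w)}$.

**Theorem 5.1.** *For every $B$, there is a function $\Xi$ of $Z$ with $\mathbb E\Xi^2\le C_\eta$ such that, whenever (2) holds:*

*(i) if the procedure succeeds, then $\sup_{\mathcal C}|\hat F-F|\le\Xi$;*

*(ii) if $D_B(\theta_0)+\Xi\le c_\eta q$, then the procedure succeeds.*

**Extrapolation.** Assume $\lambda\le\theta_0/2$, and put $\ell=\lambda/((1+\eta)\theta_0)$ and $\tau=(1-\eta)\log k$. Since $D_B=F(-\ell)$, we must continue $F$ into the disc, where its poles lie.

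Let $h$ be the Poisson integral on the unit disc of $\operatorname{sign}(\operatorname{Im}s)\mathbf 1\{s^2\in\mathcal C\}$. Let $\Theta$ be the analytic function with $\operatorname{Im}\Theta=h$ and $\Theta(0)=0$. By symmetry, $\Theta$ is odd and is real on $(-1,1)$. Hence
$$
\Phi(w)=(1-w)\cos\big(\tau\Theta(\sqrt w)\big)
$$
is analytic in the disc. With $\phi_0=\min(\pi,1/(\tau\sqrt\ell))$, define
$$
\tilde F(\zeta)=\frac1{2\pi i\,\Phi(\zeta)}\int_{\mathcal C}\frac{\hat F(w)\Phi(w)}{w-\zeta}\,dw,\qquad
\hat K=\frac1{2\pi}\int_{\phi_0\le|\phi|\le\pi}\tilde F(\ell e^{i\phi})(1-e^{i\phi})\,d\phi.
$$

**Theorem 5.2.** *The number $b=\tau h(i\sqrt\ell)$ satisfies $(1-C\eta)\frac4\pi\arctan(\sqrt\ell)\log k\le b\le\tau$. If (2) holds and the procedure succeeds, then*
$$
|\tilde F(-\ell)-D_B|\le\frac{(1+3\eta)D_B+4k^{1-\eta}\Xi}{\cosh b},\qquad
|\hat K-K_B|\lesssim\frac{D_B+k^{1-\eta}\Xi}{\sqrt\ell\,\log k}.
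$$

## 6 THE FORECASTING ALGORITHM

The algorithm builds a matrix $Y$ from the pilot and applies Section 5. It returns $\hat K$ and
$$
\hat D=\frac{\tilde F(-\ell)\cosh b+k}{1+\cosh b},
$$
both clipped to $[0,2k]$, and it returns zero if a step fails. In the budget problem, it declares the budget sufficient when no step fails and $\hat K<2k$. Proofs for this section are in Appendix C.

### 6.1 Multivariate regression

*Large pilots.* Suppose $m\ge4d_x$, and let $\bar A$ be the least squares estimator. If $(X^\top X)^{-1}\preceq\nu I$, draw an independent standard Gaussian matrix $Z'$ and set
$$
Y=\bar A+Z'\big(\nu I-(X^\top X)^{-1}\big)^{1/2}.
$$
Otherwise the step fails. Given $X$, the matrix $Y$ has the law of $A+\sqrt\nu Z$. We use $\nu=16/m$ for $\hat K$ and $\nu=(1+\eta)/m$ for $\hat D$.

*Small pilots.* If $m<4d_x$, let $Y$ have rows $y_i^\top/\sqrt m$. Given $X$, (2) holds with $B=XA^\top/\sqrt m$ and $\nu=1/m$. The next lemma shows that $B$ can stand in for $A$.

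**Lemma 6.1.** *If $A\in\mathcal A_k$ and $1\le k\le m$, then $\mathbb E(K_B-K_A)^2\lesssim k^3/m$.*

**Theorem 6.2.** *With a suitable choice of its tolerance, the algorithm has the following guarantees.*

*(i) For $C_\eta$-admissible parameters with $m\ge C_\eta d_x$, it attains*
$$
\mathcal R(D)\le\frac{1+\eta}{1+\cosh((1-\eta)\alpha\log k)}.
$$

*(ii) For $C$-admissible parameters, it attains $\mathcal R(K)\lesssim\min(1,\sqrt L/\log k)$.*

*(iii) For $C$-admissible parameters with $L\le c\log^2k$, it solves the budget problem with error probabilities at most $0.01$.*

Each part matches the corresponding part of Theorem 4.2. Solving $L\asymp\log^2k$ shows that, within the admissible range, the critical pilot size is of order
$$
\min\Big(m_0,\frac{m_0^2}{d_x}\Big),\qquad m_0=\frac n{\log^2k}\sqrt{\underline d/\bar d}.
$$
For example, if $d_x=d_y=d$, $n=10d$ and $k=\sqrt d$, a pilot of order $d/\log^4d$ is necessary and sufficient.

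### 6.2 Linear system identification

Conditioning on $X$ no longer leaves Gaussian noise. We replace least squares by a weighted sum whose weights depend only on the past.

**Lemma 6.3.** *If $m\ge C_\eta Md\log^2m$, there is a randomized function $Y$ of the trajectory that satisfies (2), with $B=A$ and $\nu=(1+C\eta)/m$, with probability at least $1-Cm^{-2}$.*

**Theorem 6.4.** *All three parts of Theorem 6.2 hold in system identification.*

In both settings, the pilot also lets the learner choose the rank in advance.

**Corollary 6.5.** *Along $C$-admissible parameters with $L=o(\log^2k)$, there is a function $\hat k$ of the pilot such that, uniformly over $\mathcal A_k$,*
$$
\hat k\lambda+\sum_{i>\hat k}s_i^2(A)\le\gamma_A(n)+o_{\mathbb P}(k\lambda).
$$

## 7 CONCLUSION

Learning the sample complexity of a matrix is cheaper than learning the matrix. For square matrices and large pilots, the saving is a factor of order $\log^2k$, and the exact forecasting risk is the same for regression and for system identification.

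Our results assume Gaussian noise of known variance and, in regression, isotropic covariates. When $m\lesssim d_x$, we determine the order of $\mathcal R(K)$, but we do not know whether the lower bound on $\mathcal R(D)$ is attained. Ill-conditioned designs and trajectories of length $O(d)$ remain open.

## A Proofs for Section 4

In Theorems 4.2, 6.2 and 6.4, it suffices to prove the bounds with $C\eta$ in place of $\eta$. Admissibility lets us assume that $k$ is large in terms of $\eta$.

### A.1 Proof of Lemma 4.1

If $v$ is uniform on the unit sphere of an $N$-dimensional subspace, then $\mathbb Ee^{\langle v,y\rangle}\le e^{\|y\|^2/(2N)}$. Averaging over a Gaussian $y$ gives, for an orthogonal projector $\Pi$ of rank $j$,
$$
\mathbb Ee^{t\|\Pi v\|^2/2}\le(1-t/N)^{-j/2},\qquad0\le t<N.\tag{3}
$$

Let $\Lambda_s$ be the likelihood ratio of $A_0+suv^\top$ with respect to $A_0$. It is the exponential of a quadratic polynomial in $s$, so it extends to complex $s$. In regression, let
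$$
\mathcal E=\{\|X^\top Xv\|^2\le(1+\eta/2)\,m(m+d_x)\}.
$$
Here $\|X^\top Xv\|^2$ has the law of $U(U+V)$, with independent $U\sim\chi^2_m$ and $V\sim\chi^2_{d_x-1}$. Thus $\mathbb P(\mathcal E^c)\le2e^{-c_\eta m}$, whatever the matrix. In system identification, let $\mathcal E$ be the sure event. Define
$$
\Psi(s)=\mathbb E_{A_0}\big[(S-\mathbb E_{A_0}S)\,\mathbb E_{u,v}(\Lambda_s\mathbf 1_{\mathcal E})\big].
$$
The claim for real $s$ follows by a change of measure. By dominated convergence, $\Psi$ is entire in regression. In system identification, it is analytic for $|s|<1/10$, which covers the disc because $\theta\le d/m$ is small.

By Cauchy–Schwarz, it remains to show that
$$
J=\mathbb E_{u,v,u',v'}\mathbb E_{A_0}\big[\Lambda_s\Lambda'_{\bar s}\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}\big]\le C_\eta,
$$
where primes refer to an independent copy of $(u,v)$.

**Multivariate regression.** Integrating the noise gives
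$$
\mathbb E_{A_0}[\Lambda_s\Lambda'_{\bar s}\mid X]=\exp\big(|s|^2\langle u,u'\rangle\langle X^\top Xv,v'\rangle\big).
$$
Drop $\mathbf 1_{\mathcal E'}$, integrate over $u'$, and then apply (3) to $v'$. This gives
$$
J\le\Big(1-\frac{|s|^4(1+\eta/2)\,m(m+d_x)}{(d_x-r)(d_y-r)}\Big)^{-1/2}\le C_\eta.
$$

**Linear system identification.** Under $A_0$, project $x_2,\dots,x_{m+1}$ onto the orthogonal complement of the other $2r-2$ frame vectors. The projections form a standard Gaussian vector $e$. Let $\mathsf S$ be the $m\times m$ lower shift, and put
$$
P=\mathsf S\otimes suv^\top,\qquad P'=\mathsf S\otimes\bar su'v'^\top,\qquad V=(I-P-P')^{-1}.
$$
Transposes are taken without conjugation. We have $\Lambda_s=\exp(e^\top Pe-\frac12e^\top P^\top Pe)$ and $\det V=1$. The Gaussian integral therefore gives
$$
|\mathbb E_{A_0}\Lambda_s\Lambda'_{\bar s}|=|\det(I-Q)|^{-1/2},\qquad Q=V^\top(P^\top P'+P'^\top P)V.
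$$
The matrix $Q$ has rank at most $2m$ and norm at most $4|s|^2|\langle u,u'\rangle|$. With $H=suv^\top+\bar su'v'^\top$,
$$
\tfrac12\operatorname{tr}Q=|s|^2\langle u,u'\rangle\sum_{t=1}^{m-1}\sum_{j=0}^{t-1}v'^\top H^j(H^\top)^jv.
$$
Since $u\perp v$, we have $H^\top v=\bar s\langle u',v\rangle v'$. Each inner sum is thus $\langle v,v'\rangle+O(|s|^2|\langle u',v\rangle|)$. Let $\Pi$ project onto the span of $u$ and $v$. Expanding the log-determinant gives
$$
|\mathbb E_{A_0}\Lambda_s\Lambda'_{\bar s}|\le\exp\Big(\tfrac12m|s|^2(1+C|s|^2)\big(\|\Pi u'\|^2+\|\Pi v'\|^2\big)\Big).
$$
Admissibility implies $m|s|^2(1+C|s|^2)\le(1-\eta/2)d$. Apply (3) to $v'$ given $u'$, and then to $u'$, both times with $N\ge d-2r\ge(1-\eta/5)d$. We obtain $J\le C_\eta$. ∎

### A.2 From signed measures to lower bounds

Put $\theta'=(1-\eta)\theta$ and $s(t)=\sqrt{\theta'}\tanh t$. This function maps the strip $\mathcal S=\{|\operatorname{Im}t|\le\pi/4\}$ into the disc $|s|^2\le\theta'$. Define
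$$
\varphi_D(t)=\frac{s(t)^2}{s(t)^2+\lambda},\qquad\varphi_K(t)=\min\Big(\frac{s(t)^2}\lambda,1\Big).
$$
Given a finite signed measure $\mu=\mu_+-\mu_-$ on $\mathbb R$, let $r=\lceil\|\mu\|\rceil$ and $\pi_\pm=\mu_\pm/r+(1-\|\mu_\pm\|/r)\delta_0$. Under $\mathbb P_\pm$, we draw $A=\sum_{i\le r}s(t_i)u_iv_i^\top$, with the $t_i$ i.i.d. from $\pi_\pm$ and independent of the frames. In system identification, $\Gamma_\infty(A)=I+AA^\top\preceq2I$, so these matrices are allowed.

**Lemma A.1.** *Suppose that*

*(a) $\|\mu\|\le C_\eta k\log^2k$;*

*(b) $\int\varphi_D\,d\mu_\pm\le(1-\eta)k$;*

*(c) $|\int\psi\,d\mu|\le k^{-\eta/2}\sup_{\mathcal S}|\psi|$ for every $\psi$ that is bounded on $\mathcal S$ and analytic near it.*

*If the admissibility constant is large enough in terms of $\eta$, the laws of the pilot under $\mathbb P_+$ and $\mathbb P_-$ are within $\eta$ in total variation. Moreover, for $T\in\{K,D\}$,*
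$$
(2+\eta)\,k\,\mathcal R(T)\ge\Big|\int\varphi_T\,d\mu\Big|-k^{-2}.
$$

*Proof.* By (a), $r\le\eta\underline d/10$. Pass from $\mathbb P_-$ to $\mathbb P_+$ by changing the law of one $t_i$ at a time. At step $i$, condition on the other terms and their frame vectors, and call the sum of these terms $A_0^{(i)}$. The conditional mean of a statistic $S\in[0,1]$ changes by
$$
\frac1r\int\Big(\mathbb E_{u,v}\mathbb E_{A_0^{(i)}+s(t)uv^\top}S-\mathbb E_{A_0^{(i)}}S\Big)\,d\mu(t),
$$
because the integrand vanishes at $t=0$. Lemma 4.1 and (c) give
$$
|\mathbb E_+S-\mathbb E_-S|\le C_\eta k^{-\eta/2}\max_i\mathbb E\operatorname{Var}_{A_0^{(i)}}(S)^{1/2}+2re^{-c_\eta m}.\tag{4}
$$
This proves the bound on total variation.

Now take an estimator $\hat T\in[0,2k]$ with root mean squared error at most $\rho$ on $\mathcal A_k$. On that class, its bias and standard deviation are at most $\rho$. Under each intermediate prior, $D_A$ is a sum of independent $[0,1]$ variables with mean at most $(1-\eta)k$. By the Chernoff bound, $A\in\mathcal A_k$ except with probability $e^{-\eta^2k/3}$. The same holds for each $A_0^{(i)}$.

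Apply (4) to $\hat T/(2k)$. Since $T_A\le r$ and $m\ge k$,
$$
\Big|\int\varphi_T\,d\mu\Big|=|\mathbb E_+T_A-\mathbb E_-T_A|\le(2+C_\eta k^{-\eta/2})\rho+C_\eta k^3e^{-c_\eta k}.\qquad∎
$$

### A.3 Proof of Theorem 4.2(i) and (iii)

Define $\vartheta\in(0,\pi/4]$ by $\tan^2\vartheta=\lambda/\theta'$. Then
$$
\varphi_D(t)=\frac{\cos^2\vartheta\,\sinh^2t}{\sinh^2t+\sin^2\vartheta}.
$$
In this subsection, $\tau=\frac4\pi(1+\eta)\log k$ and $t_*=\eta/\tau$. Let $\mu^0$ put, at each real pole of
$$
\frac1{(\sinh^2t-\sinh^2t_*)\sin\tau t},
$$
a mass equal to the residue. The masses are
$$
\frac1{\sinh(2t_*)\sin\eta}\ \text{ at }\pm t_*,\qquad
\frac{(-1)^j}{\tau(\sinh^2(j\pi/\tau)-\sinh^2t_*)}\ \text{ at }j\pi/\tau,\quad j\in\mathbb Z.
$$
Hence $\|\mu^0\|\le C_\eta\tau$. Write $I_\pm=\int\varphi_D\,d\mu^0_\pm$. The atom at $t_*$ alone gives $I_+\gtrsim1/\tau$.

**Analytic functions have small integrals.** On the lines $t=y\pm i\pi/4$, we have $|\sinh^2t-\sinh^2t_*|\ge\frac12\cosh2y$ and $|\sin\tau t|\ge\sinh(\pi\tau/4)$. The residue theorem on $\mathcal S$ gives
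$$
\Big|\int\psi\,d\mu^0\Big|\le\frac{\sup_{\mathcal S}|\psi|}{\sinh(\pi\tau/4)}\lesssim k^{-1-\eta}\sup_{\mathcal S}|\psi|.\tag{5}
$$

**The integral of $\varphi_D$ is large.** Let $G(t)=\varphi_D(t)/(\sinh^2t-\sinh^2t_*)$. Its only nonreal poles in $|\operatorname{Im}t|\le\pi/2$ are $\pm i\vartheta$. Their residues are $\pm\varrho/(2i)$, where
$$
\varrho=\frac{\sin\vartheta\cos\vartheta}{\sin^2\vartheta+\sinh^2t_*}\ge\frac\vartheta2.
$$
At $t=y\pm i\pi/2$, the function $G$ takes a common real value in $[-\cosh^{-2}y,0]$. Apply the residue theorem on this wider strip to $G(t)/\sin\tau t$ and to $G(t)\cot\tau t$. With $t=y+i\pi/2$ in the integrals on the right,
$$
\int\varphi_D\,d\mu^0=\frac\varrho{\sinh\tau\vartheta}+\frac1\pi\int G(t)\operatorname{Im}\frac1{\sin\tau t}\,dy,
$$
$$
\int\varphi_D(t)\cos(\tau t)\,d\mu^0=\varrho\coth\tau\vartheta+\frac1\pi\int G(t)\operatorname{Im}\frac{\cos \tau t}{\sin\tau t}\,dy,
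$$
where $y$ runs from $+\infty$ to $-\infty$, following the counterclockwise orientation.

The first boundary term has modulus at most $1/\sinh(\pi\tau/2)$, whereas $\varrho/\sinh\tau\vartheta\gtrsim1/\sinh(\pi\tau/4)$. The second boundary term is nonpositive: $G\le0$, the cotangent has negative imaginary part in the upper half-plane, and $y$ is decreasing. Finally, the signs of the masses give $\cos(\tau t)\,\mu^0\ge\cos(\eta)\,|\mu^0|$ away from $t=0$, where $\varphi_D$ vanishes. Therefore
$$
\frac{I_+-I_-}{I_++I_-}\ge\frac{1-\eta}{\cosh\tau\vartheta}.\tag{6}
$$

**Conclusion.** Take $\mu=(1-\eta)k\mu^0/I_+$. Condition (a) follows from the bounds on $\|\mu^0\|$ and $I_+$. Condition (b) follows from $I_-\le I_+$, and (c) follows from (5). By (6),
$$
\int\varphi_D\,d\mu=(1-\eta)k\Big(1-\frac{I_-}{I_+}\Big)\ge\frac{2(1-\eta)^2k}{1+\cosh\tau\vartheta}.
$$
The right side is at least $k^{-\eta}/2$, so the term $k^{-2}$ in Lemma A.1 is negligible. Concavity of the arctangent gives $\tau\vartheta\le(1+C\eta)\alpha\log k$. This proves (i).

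For (iii), fix a small $\eta\le0.01$ and use the same construction with $5k$ in place of $k$. If $L\ge C\log^2k$, then $\tau\vartheta\le0.1$, and (6) gives $I_-\le I_+/20$. Thus $\mathbb E_+D_A=5(1-\eta)k$ and $\mathbb E_-K_A\le k/2$. Both sums have variance at most their mean. By Chebyshev's inequality, $\mathbb P_+(K_A>4k)$ and $\mathbb P_-(K_A\le k)$ are at least $0.99$. The total variation bound completes the proof. ∎

### A.4 Proof of Theorem 4.2(ii)

Fix $\eta$. The function $\varphi_K$ has corners at $\pm t_0$, where $\tanh^2t_0=\lambda/\theta'$, so $t_0\asymp L^{-1/2}$. For a large constant $C_0$, put
$$
\tau=\max(3\log k,\ C_0/t_0),\qquad\chi(y)=\Big(\frac{\sin(y/2)}{y/2}\Big)^2\cos2y,\qquad d\mu^0=\tau\chi''(\tau(t-t_0))\,dt.
$$
Then $\|\mu^0\|\lesssim1$. Splitting the cosine into exponentials gives $\chi''=\chi_++\chi_-$, where $\chi_\pm$ are entire and $|\chi_\pm(y\pm iv)|\lesssim e^{-v}/(1+y^2)$ for $v\ge0$. Shifting the two integrals to opposite edges of $\mathcal S$ gives
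$$
\Big|\int\psi\,d\mu^0\Big|\lesssim e^{-\pi\tau/4}\sup_{\mathcal S}|\psi|\le k^{-2}\sup_{\mathcal S}|\psi|.
$$
So $\mu=ck\mu^0$ satisfies (a)–(c) for a small constant $c$.

The distributional derivative $\varphi_K''$ has an atom of mass $-a$ at each of $\pm t_0$, with $a\asymp1/t_0$, and a density bounded by $C/t_0^2$. Integrating by parts twice,
$$
\int\varphi_K\,d\mu^0=\frac1\tau\int\chi(\tau(t-t_0))\,\varphi_K''(dt)=-\frac a\tau+O\Big(\frac1{(\tau t_0)^2}\Big).
$$
For $C_0$ large, its modulus is of order $1/(\tau t_0)\asymp\min(1,\sqrt L/\log k)$. Lemma A.1 gives the claim. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

Rescale so that $\theta_0=1$. Then $\nu q=\beta$ and $\nu p=1/\beta$. Let $u$ range over a fixed compact neighborhood of $\mathcal U$ inside $\{|u|>1,\operatorname{Im}u>0\}$. In this proof only, all constants may depend on $\eta$. We have $\operatorname{Im}z\ge c$ and $|z-1/\beta|\le C$.

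**Deterministic bounds.** For any $Y$, the resolvent $G=(Y^\top Y-z)^{-1}$ satisfies $\|G\|_2\le C$ and $\|YG\|_2\le C\beta^{-1/2}$. The scalars $g$, $a$ and $\omega=z-1/\beta+\beta+\beta zg$ are bounded.

Since $\operatorname{Im}g\ge0$ and $\operatorname{Im}(zg)\ge0$, we have $\operatorname{Im}a\ge0$ and $\operatorname{Im}\omega=\operatorname{Im}(za)\ge\operatorname{Im}z$. It follows that $|a|\ge\max(1-C\beta,c\beta)\ge c$. For $x\ge0$, we also have $|x/a-\omega|\ge\operatorname{Im}\omega$. As $a\omega$ is bounded,
$$
|x-a\omega|\ge c(1+x),\qquad x\ge0.\tag{7}
$$
Let $g_0$ be the mean of $g$ for the unperturbed matrix $B+\sqrt\nu Z$. Define $a_0,\omega_0,W_0,f_0$ from $g_0$ by the same formulas. The scalar bounds above hold for them too.

**Concentration.** The gradient of $\operatorname{tr}G$ with respect to $Y/\sqrt\nu$ is $-2\sqrt\nu\,YG^2$. Its Frobenius norm is at most $C\sqrt{\nu q/\beta}=C$. So the perturbation in (2) changes $qg$ by at most $C$.

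For the unperturbed matrix, the Gaussian Poincaré inequality gives $\mathbb E|q(g-g_0)|^2\le C$. The function $|g-g_0|^2$ is subharmonic in $u$, so the same bound holds for its supremum over $\mathcal U$. Thus there is a function $\Xi_0\ge1$ of $Z$, with $\mathbb E\Xi_0^2\le C$, such that (2) implies
$$
\sup_{\mathcal U}q|g-g_0|\le\Xi_0.\tag{8}
$$

**The equation for the mean.** Take $Y=B+E$ with $E=\sqrt\nu Z$. Gaussian integration by parts gives
$$
\mathbb E[EG]=-\nu\,\mathbb E[(\operatorname{tr}G)YG+YG^2],
$$
$$
\mathbb E[E^\top YG]=\nu\,\mathbb E[pG-\operatorname{tr}(YGY^\top)G-GY^\top YG].
$$
Using $Y^\top YG=I+zG$, these identities become
$$
\mathbb E[aYG]=B\,\mathbb EG-\nu\,\mathbb E[YG^2],\qquad I+\mathbb E[\omega G]=B^\top\mathbb E[YG]-\nu\,\mathbb E[G+zG^2].
$$
Now $\mathbb E|a-a_0|\le C\beta/q$, $\mathbb E|\omega-\omega_0|\le C/q$ and $\nu|z|\le C/q$. Hence
$$
a_0\mathbb E[YG]=B\,\mathbb EG+\Delta_1,\qquad I+\omega_0\mathbb EG=B^\top\mathbb E[YG]+\Delta_2,
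$$
with $\|\Delta_1\|_2,\|\Delta_2\|_2\le C/q$. Eliminating $\mathbb E[YG]$ gives
$$
(B^\top B-W_0)\,\mathbb EG=a_0I-B^\top\Delta_1-a_0\Delta_2.
$$
By (7), both $(B^\top B-W_0)^{-1}$ and $(B^\top B-W_0)^{-1}B^\top$ have norm at most $C$, whatever $B$ is. Write $F_B(w)=\sum_is_i^2(B)/(s_i^2(B)-w)$. Inverting, taking traces and multiplying by $\omega_0$, we obtain $|qf_0-F_B(W_0)|\le C$.

For any $Y$ satisfying (2), inequality (7) also gives $|F_B(W)-F_B(W_0)|\le Cq|W-W_0|$. With (8), this yields
$$
\sup_{\mathcal U}|qf-F_B(W)|\le\Xi:=C\,\Xi_0.\tag{9}
$$
Since $F_B((1+\eta)w)=F(w)$, part (i) follows.

**Success.** By (7) and (9), $q|f|\le CD_B(1)+\Xi$ on $\mathcal U$. The definitions give
$$
W=\omega-\beta+\beta f,\qquad zW=(W+1/\beta-\beta f)(W+\beta-\beta f).
$$
The second identity rearranges to
$$
(W-u)(W-1/u)=f\,(1+\beta^2+2\beta W-\beta^2f).
$$
If $|f|$ is small enough, then $\operatorname{Im}W\ge\operatorname{Im}\omega-|f|\ge0$, while $\operatorname{Im}(1/u)\le-c$. Hence $|W-u|\le C|f|$, which proves (ii). ∎

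### B.2 Proof of Theorem 5.2

For $|s|^2\le1/2$ and $\operatorname{Im}s\ge0$, the Poisson formula reads
$$
h(s)=\frac1{2\pi}\int_0^\pi\mathbf 1\{e^{2i\phi}\in\mathcal C\}\frac{4(1-|s|^2)\operatorname{Im}s\,\sin\phi}{|s-e^{i\phi}|^2|s-e^{-i\phi}|^2}\,d\phi.
$$
The fraction is of order $\operatorname{Im}s\,\sin\phi$. Without the indicator, the expression equals $\frac4\pi\operatorname{Im}\operatorname{artanh}s$. Therefore
$$
h(s)\ge(1-C\eta)\tfrac4\pi\operatorname{Im}\operatorname{artanh}s\gtrsim\operatorname{Im}s.\tag{10}
$$
Together with $h\le1$, this gives the bounds on $b$.

The identity $|x-re^{i\phi}|^2=(x-r)^2+xr|1-e^{i\phi}|^2$ implies, for $x\ge0$ and $r>0$,
$$
\frac{x\,|1-e^{i\phi}|}{|x-re^{i\phi}|}\le\frac{2x}{x+r}.\tag{11}
$$
We have $|\Phi|\le2e^\tau$ in the disc. We also have $|\Phi(w)|\le|1-w|$ on $[0,1)$ and on the part of the circle outside $\mathcal C$, because $h$ vanishes at the corresponding points. The function $\Phi$ extends continuously to the circle except at finitely many points. For $|\zeta|\le1/2$ with $\zeta\notin[0,1)$, the residue theorem thus gives
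$$
F(\zeta)\Phi(\zeta)=\frac1{2\pi i}\oint_{|w|=1}\frac{F(w)\Phi(w)}{w-\zeta}\,dw+\sum_{\xi_i<1}\frac{\xi_i\Phi(\xi_i)}{\xi_i-\zeta}.
$$
The arcs outside $\mathcal C$ have total length $4\eta$. On them, $|F\Phi|\le2D_B$ by (11) with $r=1$. Using Theorem 5.1(i) on $\mathcal C$, we get
$$
|\tilde F(\zeta)-F(\zeta)|\le\frac1{|\Phi(\zeta)|}\Big(\sum_i\frac{\xi_i}{|\xi_i-\zeta|}+3\eta D_B+4k^{1-\eta}\Xi\Big).\tag{12}
$$
At $\zeta=-\ell$, the sum equals $D_B$ and $\Phi(-\ell)=(1+\ell)\cosh b$. This proves the first estimate.

For the second, expanding in a geometric series shows that
$$
\min\Big(\frac x\ell,1\Big)=\frac1{2\pi}\int_{-\pi}^\pi\frac{x(1-e^{i\phi})}{x-\ell e^{i\phi}}\,d\phi.
$$
So $K_B$ is the average of $F(\ell e^{i\phi})(1-e^{i\phi})$ over the circle. By (11), the range $|\phi|<\phi_0$ contributes at most $\phi_0D_B$. Elsewhere, (10) and $|\cos w|\ge\sinh|\operatorname{Im}w|$ give $|\Phi(\ell e^{i\phi})|\ge\frac12\sinh(c\tau\sqrt\ell|\phi|)$. By (11) and (12),
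$$
|\hat K-K_B|\le\phi_0D_B+C(D_B+k^{1-\eta}\Xi)\int_{\phi_0}^\pi\frac{d\phi}{\sinh(c\tau\sqrt\ell\,\phi)}\lesssim\frac{D_B+k^{1-\eta}\Xi}{\tau\sqrt\ell}.\qquad∎
$$

## C Proofs for Section 6

### C.1 Proof of Lemma 6.1

The argument is in the spirit of projection-cost preserving sketches (Cohen et al., 2015). Let $S=AA^\top$ and $\hat S=B^\top B$. Then
$$
K_A=\min_P\{\operatorname{tr}(I-P)+\operatorname{tr}(PS)/\lambda\}
$$
over orthogonal projectors, with minimizer $P_0=\mathbf 1\{S\le\lambda\}$. The same formula holds for $K_B$ and $\hat S$, with minimizer $\hat P=\mathbf 1\{\hat S\le\lambda\}$. Define
$$
\delta_0=\operatorname{tr}\big(P_0(\hat S-S)\big)/\lambda,\qquad\delta_1=\|(S+\lambda)^{-1/2}(\hat S-S)(S+\lambda)^{-1/2}\|_2.
$$
A direct computation gives $\mathbb E\delta_0^2\le2K_A/m$. For the sample covariance of $m$ independent $\mathcal N(0,\Sigma)$ vectors, Koltchinskii and Lounici (2017) prove
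$$
(\mathbb E\|\hat\Sigma-\Sigma\|_2^2)^{1/2}\lesssim\sqrt{\|\Sigma\|_2\operatorname{tr}\Sigma/m}+\operatorname{tr}\Sigma/m.
$$
With $\Sigma=S(S+\lambda)^{-1}$, this gives $\mathbb E\delta_1^2\lesssim k/m$. It therefore suffices to show that $|K_B-K_A|\le|\delta_0|+8\delta_1K_A$.

Evaluating the formula for $K_B$ at $P_0$ gives $K_B-K_A\le\delta_0$. In the other direction, we may assume $K_B\le K_A$ and $\delta_1\le1/2$. Evaluating the formula for $K_A$ at $\hat P$ gives
$$
K_A-K_B\le-\delta_0+\operatorname{tr}\big((\hat P-P_0)(S-\hat S)\big)/\lambda.
$$
The matrix $(S+\lambda)^{1/2}(\hat P-P_0)(S+\lambda)^{1/2}$ has rank at most $K_A+K_B\le2K_A$. Its norm is at most $4\lambda$, because $S+\lambda\preceq2(\hat S+\lambda)$. The last term is thus at most $8\delta_1K_A$. ∎

### C.2 Proof of Lemma 6.3

Discard the first pair and relabel, so that each $x_t$ is Gaussian with identity covariance given the past. The loss of one sample is absorbed in the constants. Put
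$$
m'=(1-\eta)m,\qquad\rho_*=\frac{\eta m}{8\log m},\qquad\rho_t=\max(m'-t,\rho_*),\qquad H_t=\sum_{j\le t}\frac1{\rho_j}.
$$
Starting from $R_0=I$, define
$$
w_t=\frac{R_{t-1}^\top x_t}{\rho_t+\|x_t\|^2},\qquad R_t=R_{t-1}-x_tw_t^\top.
$$
Then $\sum_ty_tw_t^\top=A-AR_m+\sum_te_tw_t^\top$, and
$$
R_{t-1}^\top R_{t-1}-R_t^\top R_t=(2\rho_t+\|x_t\|^2)\,w_tw_t^\top.\tag{13}
$$

**Contraction.** Each $x_t$ is a centered Gaussian vector with covariance at most $MI$. With probability at least $1-m^{-2}$, we therefore have $\|x_t\|^2\le CM(d+\log m)\le\eta\rho_*$ for all $t$.

Fix a unit vector $v$, and let $\zeta_t=\langle x_t,R_{t-1}v\rangle/\|R_{t-1}v\|$. On the event above, (13) gives
$$
\|R_tv\|\le\exp\Big(-(1+\eta)^{-2}\sum_{j\le t}\zeta_j^2/\rho_j\Big).
$$
Given the past, $\zeta_t$ is Gaussian with variance one. For $a\ge0$, the conditional mean of $e^{-a\zeta_t^2}$ is thus at most $(1+2a)^{-1/2}\le e^{-a+a^2}$. It follows that
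$$
\exp\Big(\eta\rho_*\sum_{j\le t}(1-\eta-\zeta_j^2)/\rho_j\Big)
$$
is a supermartingale. By Ville's inequality, $\sum_{j\le t}\zeta_j^2/\rho_j\ge(1-\eta)H_t-\eta$ for all $t$, except with probability $e^{-\eta^2\rho_*}$.

Take a union bound over an $\eta$-net of the sphere with at most $(3/\eta)^d$ points. With probability at least $1-2m^{-2}$,
$$
\|R_t\|_2\le(1+C\eta)\,e^{-(1-C\eta)H_t}\qquad\text{for all }t.\tag{14}
$$

**Bias and variance.** Assume (14). Since $H_m\ge7\log m$, we have $\|AR_m\|_{\rm F}\le\sqrt{Md}\,m^{-3}\le m^{-1/2}$. While $\rho_t>\rho_*$, we have $H_t\ge\log(m'/\rho_t)$. Summing (13) by parts gives
$$
\Big\|\sum_tw_tw_t^\top\Big\|_2\le\frac1{2\rho_1}+\sum_{t<m}\Big(\frac1{2\rho_{t+1}}-\frac1{2\rho_t}\Big)\|R_t\|_2^2
\le\frac1{2\rho_1}+\frac{1+C\eta}{2m'^2}\sum_{t:\rho_t>\rho_*}\Big(\frac{m'}{\rho_t}\Big)^{C\eta}.
$$
The right side is at most $\nu=(1+C\eta)/m$, after enlarging $C$.

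**Completing the noise.** Let $\tilde w_t=w_t\mathbf 1\{\sum_{j\le t}w_jw_j^\top\preceq\nu I\}$, which is a function of $x_1,\dots,x_t$. Let $V=\sum_t\tilde w_t\tilde w_t^\top\preceq\nu I$. With an independent standard Gaussian matrix $Z'$, set
$$
Y=\sum_ty_t\tilde w_t^\top+Z'(\nu I-V)^{1/2},\qquad\sqrt\nu Z=\sum_te_t\tilde w_t^\top+Z'(\nu I-V)^{1/2}.
$$
For every deterministic matrix $T$, integrating first over $Z'$ and then backwards in time gives
$$
\mathbb Ee^{\langle T,\sqrt\nu Z\rangle}=e^{\nu\|T\|_{\rm F}^2/2}\,\mathbb E\prod_te^{\langle e_t,T\tilde w_t\rangle-\|T\tilde w_t\|^2/2}=e^{\nu\|T\|_{\rm F}^2/2}.
$$
So $Z$ is standard Gaussian. On (14), $\tilde w_t=w_t$ for all $t$, and $Y-A-\sqrt\nu Z=-AR_m$. This is (2). ∎

### C.3 Proofs of Theorems 6.2 and 6.4

For large pilots in regression, we use the bound $\mathbb P(s_{\min}(X)<\sqrt m-\sqrt{d_x}-t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001). It shows that the construction of $Y$ fails with probability at most $e^{-c_\eta m}$.

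Every construction has $\theta\le\theta_0\lesssim\theta$ and $q\ge\min(d_x,d_y,m)$. Those used for part (i) have $\theta_0\le(1+C\eta)\theta$.

Call a run *good* if $Y$ is constructed, (2) holds and the deconvolution succeeds. When $D_B\le3k$, Theorem 5.1(ii), Chebyshev's inequality and Lemma 6.3 show that a run is good except with probability $C_\eta/k^2$.

**Part (i).** Here $B=A$. On a good run, Theorem 5.2 gives
$$
|\hat D-D_A|\le\frac{|\tilde F(-\ell)-D_A|\cosh b+(k-D_A)}{1+\cosh b}\le\frac{(1+3\eta)k+4k^{1-\eta}\Xi}{1+\cosh b}.
$$
The other runs add at most $C_\eta$ to the root mean squared error. This is negligible, since $k/(1+\cosh b)\ge k^\eta/2$. Finally, $b\ge(1-C\eta)\alpha\log k$.

**Part (ii).** Fix $\eta$. On good runs with $D_B\le3k$, Theorem 5.2 bounds the root mean squared error of $\hat K$ around $K_B$ by $Ck\sqrt L/\log k$, before clipping. This proves the claim when $B=A$, because clipping also bounds the error by $2k$.

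For small pilots, Lemma 6.1 and admissibility give $\mathbb E(K_B-K_A)^2\lesssim k^2/\log^2k$. In particular, $\mathbb P(D_B>3k)\lesssim1/\log^2k$. Both effects add $O(k/\log k)$ to the error.

**Part (iii).** Under the first hypothesis, $K_B\le1.1k$ with probability at least $0.999$. Under the second, $K_B\ge3.9k$ with the same probability. This is immediate when $B=A$. For small pilots, it follows from Lemma 6.1; under the second hypothesis, we first shrink $A$ by a scalar until $K_A=4k$, which can only decrease $K_B$.

With probability at least $0.999$, (2) holds and $\Xi\le k^\eta$. If $L\le c\log^2k$, success then implies $|\hat K-K_B|\le(K_B+k)/10$ before clipping. Under the first hypothesis, Theorem 5.1(ii) ensures success, and $\hat K<2k$. Under the second, either a step fails or $\hat K\ge2k$. ∎

### C.4 Proof of Corollary 6.5

Let $\delta=(\sqrt L/\log k)^{1/3}$, which tends to zero, and define
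$$
j=\frac{K_A(\lambda)-(1-\delta)K_A((1-\delta)\lambda)}\delta.
$$
Termwise comparison gives
$$
\#\{i:s_i^2(A)>\lambda\}\le j\le\#\{i:s_i^2(A)>(1-\delta)\lambda\}\le4k.
$$
Apply part (ii) of Theorem 6.2 or 6.4 at both levels, with $2k$ in place of $k$. This yields an estimate $\hat j=j+O_{\mathbb P}(\delta^2k)$.

Set $\hat k=\max(0,\lceil\hat j+\delta k\rceil)$. With probability tending to one, $j\le\hat k\le j+2\delta k+1$. The excess over $\gamma_A(n)$ is then $\sum_{k^\star<i\le\hat k}(\lambda-s_i^2(A))$. Each index $i\le j$ contributes at most $\delta\lambda$, and each further index at most $\lambda$. The total is at most $(6\delta k+1)\lambda$. ∎
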